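# How Large Is the Latent Information Term of a VAE? A Role of Order and Split Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic generalization bounds for variational autoencoders (VAEs) charge a model for what its latent variables reveal about a random split of $n$ samples into $k$ test and $n-k$ training samples. We estimate this latent term from both sides, for arbitrary encoders and all $k\le n/2$. Its size depends drastically on whether the codes keep their order. If they do, it equals $k\log(1+n\eta/k)+O(k)$, where $\eta$ is the mean squared Hellinger distance between code distributions. The resulting bounds cannot vanish for any order-invariant algorithm that beats a constant reconstruction by a fixed margin, and the leave-one-out bound diverges. If the order is discarded, the term is equivalent, up to universal constants, to an explicit quantity built from excursions of an encode–decode Markov chain. It then stays bounded for uniformly bounded Gaussian encoders and contracts through noisy layers. For balanced splits, we extend this characterization to learned encoders and show that the smaller term still gives a decoder-independent generalization bound.

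## 1. Introduction

An encoder–decoder model passes its input through latent variables (LVs), and it is widely expected to generalize when those variables carry little information. Kawaguchi et al. (2023) studied this principle in supervised learning. Futami & Fujisawa (2025; 2026) developed it for discrete and Gaussian VAEs. Their Gaussian bounds contain two conditional mutual informations: one for the encoder parameters and one for the LVs.

The parameter term has a substantial literature, but little is known about the latent term. Futami & Fujisawa (2026) bound it above by covering numbers and evaluate upper bounds numerically. They favor a single test sample partly because larger test sets appear intractable. This leaves a basic question: **for a given encoder and split size, how large is the latent term?**

Our answer has three parts. First, when the codes stay in order, the term measures **the alignment of two sequences** (Theorem 1). Removing one sample shifts all later codes, and even a weak encoder reveals where the shift begins.

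Second, when the codes are unordered, we determine the term up to universal constants by **an excursion formula** (Theorem 2). It needs no spectral gap, finite alphabet, or large-sample limit.

Finally, we treat **learned encoders**. The ordered term prevents the known bounds from vanishing (Theorem 3), whereas the unordered term suffices to control every decoder (Theorem 4).

*Table 1.* Comparison with the closest earlier estimates.

| Study | Quantity | Type of result |
|---|---|---|
| Futami & Fujisawa (2026) | Latent term | Upper bounds |
| Han & Niles-Weed (2024); Liang & Han (2025) | $\chi^2$ divergence of a shuffled sample from an i.i.d. sample | Spectral upper bounds; worst-case lower bounds |
| Jiao et al. (2025) | Dependence between unpaired samples | Detection thresholds |
| **This paper** | **Latent term, all split sizes** | **Two-sided, for each encoder and each $n$** |

## 2. Background

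**Notations:** Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\mathsf H_n=\sum_{j\le n}1/j$. The letters $c,C$ denote positive universal constants. We abbreviate the Donsker–Varadhan inequality $\mathbb E_Pf\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ as DV.

### 2.1. Model and Generalization Error

Let $X^n$ be i.i.d. samples in a Euclidean set $\mathcal X$ of squared diameter at most $\Delta$. An independent uniform set $U\subset[n]$ of size $1\le k\le n/2$ is held out. From the other samples, an algorithm learns an encoder $q(z\mid\phi,x)$ and a decoder $g_\theta$ with values in $\mathcal X$. The loss at $x$ is $\mathbb E_{q(z\mid\phi,x)}|x-g_\theta(z)|^2$. We write $\mathrm{gen}$ for the absolute value of the expected difference between test and training loss.

Given $(\phi,X^n)$, the codes $Z_i\sim q_i:=q(\cdot\mid\phi,X_i)$ are drawn independently. The $q_i$ may be arbitrary densities. Put
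$$I_\phi=I(\phi;U\mid X^n),\qquad \mathcal J=I_\phi+I(Z^n;U\mid\phi,X^n).$$
Theorem 2 ($k=1$) and Theorem 6 (general $k$) of Futami & Fujisawa (2026) bound $\mathrm{gen}$ by a term of order $\Delta\sqrt{\mathcal J/k}$ plus a sampling remainder.

### 2.2. Three Arrangements of the Codes

The latent term depends on how the codes are arranged in $Z^n$.

If each code keeps its sample index, as in Appendix I.2.2 of that paper, the term is zero. No decoder-independent bound of the above form can then hold. Take $X$ uniform on $[0,1]$ and the fixed encoder $\mathcal N(x,\sigma^2)$. Let the decoder return a training point within $\sqrt\sigma$ of $z$ if there is one, and $0$ otherwise. Then $\mathcal J=0$, while $\mathrm{gen}\to1/3$ as $\sigma\to0$.

The proofs in that paper instead place the test codes before the training codes, without specifying an order inside the groups. There are two natural choices:

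- **Lists:** each group inherits the order of $X^n$.
- **Bags:** each group is an unordered multiset.

By data processing, bags give the smallest term among all arrangements that separate the two groups.

## 3. Analysis of VAEs

Here we fix $q_1,\dots,q_n$, as for an encoder independent of the split. Let $I_k^{\rm bag}$ be the mutual information between $U$ and the two bags. Let $I_k^{\rm list}$ be the corresponding information for lists, averaged over a uniformly random, known order of the samples. For i.i.d. data, their expectations are the two versions of the latent term. Define
$$\bar q=\frac1n\sum_iq_i,\qquad \hat I=\frac1n\sum_i\mathrm{KL}(q_i\|\bar q).$$
The latter is the index-code information of Hoffman & Johnson (2016).

### 3.1. Ordered Codes

Let $h_{ij}=1-\int\sqrt{q_iq_j}$, and let $\eta$ be its average over $i\ne j$.

**Theorem 1.** *For all $q_1,\dots,q_n$ and $1\le k\le n/2$,*
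$$-3k\le I_k^{\rm list}-k\log\Big(1+\frac{n\eta}k\Big)\le25k,\qquad \frac k{300}\log\Big(1+\frac{n\eta}k\Big)\le I_k^{\rm list}\le n\hat I.$$

The proof is in Appendix A. These bounds match up to constants whenever $n\eta\ge k$ or $\hat I=O(\eta)$. For a fixed encoder whose output is not independent of its input, $\eta$ has a positive limit. The leave-one-out term is therefore $\log n-O(1)$, nearly the whole entropy of $U$.

### 3.2. Unordered Codes

Starting from sample $i$, draw $Z\sim q_i$ and then draw an index $j$ with probability proportional to $q_j(Z)$. This **encode–decode chain** has the symmetric transition matrix
$$A_{ij}=\int\frac{q_iq_j}{n\bar q}.$$
Let $R_i$ count the distinct states, including $i$, visited before the first return to $i$. Define the **excursion number**
$$\mathcal E=\sum_{i=1}^n\mathbb E\Big[\frac1{R_i}\Big]-\mathsf H_n.$$
For $V\subset[n]$, define $\mathcal E(V)$ and $\bar q_V$ in the same way from $(q_i)_{i\in V}$ alone.

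**Theorem 2.** *Let $V$ be a uniform subset of size $2k$, and set*
$$\Phi_k=\mathbb E_V\big[\mathcal E(V)+k\,\mathrm{KL}(\bar q_V\|\bar q)\big].$$
*For all $q_1,\dots,q_n$ and $1\le k\le n/2$,*
$$\Phi_k/12\le I_k^{\rm bag}\le24\,\Phi_k.$$
*At the endpoints, $\hat I\le I_1^{\rm bag}\le2\hat I$ and, for even $n$, $\ \mathcal E/2\le I_{n/2}^{\rm bag}\le16\,\mathcal E$.*

The proof is in Appendix B. It also shows that $\mathcal E$ may be replaced by a number read off from one Cholesky factorization of $I-A$. The exact information, in contrast, involves matrix permanents.

**Clustered codes.** Suppose the samples form classes of sizes $n_1,\dots,n_m$, with identical code distributions within classes and disjoint supports between them. Then $\mathcal E=\sum_j\mathsf H_{n_j}-\mathsf H_n$. For two classes, this ranges from $1-1/n$ to $\log n+O(1)$ while the spectrum of $A$ stays the same. Thus no function of that spectrum determines the latent term up to constants.

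**Bounded Gaussian encoders.** Suppose $\int\max_iq_i\le B$ and $\int\min_iq_i\ge\omega>0$. Then $\Phi_k\le2B/\omega$ for all $n$ and $k$. This covers Gaussian encoders of fixed latent dimension whose means and log-variances are uniformly bounded. No covering number of the encoder class is needed.

**Corollary 1.** *For $1\le s\le k\le n/2$, we have $I_s^{\rm bag}\le C I_k^{\rm bag}$ and $I_k^{\rm bag}/k\le C I_s^{\rm bag}/s$.*

Hence, up to a universal factor, the latent information per test sample is smallest at the balanced split and largest at leave-one-out. The examples and corollaries are proved in Appendix C.

**Proof outline for Theorem 2. Step 1 (Lower bound):** We predict the memberships of the samples one at a time by linear statistics of the bags. The errors are Cholesky pivots of $I-A$, which are escape probabilities of the chain.

**Step 2 (Upper bound):** The usual second-moment bound involves the reciprocal product of these pivots and can be infinite. We modify the matrix at samples with small pivots, paying a constant for each.

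**Step 3 (All splits):** Entropy subadditivity for permutations reduces a split of size $k$ to a balanced split of $2k$ samples.

## 4. Analysis of Hierarchical VAEs

For a hierarchical encoder, the results above apply to the marginal code distributions at each layer $l$. Data processing shows that the latent term decreases with depth, and the excursion formula gives a rate.

**Corollary 2.** *Suppose layer $j$ multiplies the KL divergence between any two input laws by at most $\alpha_j\le1$. Then*
$$I_{k,l}^{\rm bag}\le288\,\alpha_2\cdots\alpha_l\,I_{k,1}^{\rm bag}.$$

The factor is independent of $n$ and $k$, although the codes in a bag are dependent. Such contraction is classical when the reference law is a product (Raginsky, 2016).

## 5. Analysis of Learned Encoders

A learned encoder makes $U$ nonuniform given $(\phi,X^n)$, so Section 3 does not apply directly. Below, $\eta$ and $\mathcal E$ are computed from the learned encoder on all $n$ samples. Define the normalized explained variance
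$$\rho=\big(\text{empirical variance of the training set}-\text{training loss}\big)_+/\Delta.$$

**Theorem 3.** *Suppose the law of $\phi$ is unchanged when the training samples are reordered. Then, for all $k\le n/2$,*
$$\mathcal J^{\rm list}\ge\frac k{600}\,\mathbb E\log\Big(1+\frac{n\eta}k\Big)\ge\frac k{600}\,\mathbb E\log\Big(1+\frac{n\rho^2}{8k}\Big).$$

In particular, $\sqrt{\mathcal J^{\rm list}/k}\ge c\,\mathbb E\rho$ at every split. If $\mathbb E\rho$ stays bounded away from zero, the leave-one-out bound with lists is $\Omega(\Delta\sqrt{\log n})$.

**Theorem 4.** *Let $n=2k$. For every learning algorithm,*
$$c\,(I_\phi+\mathbb E\mathcal E)\le\mathcal J^{\rm bag}\le3I_\phi+16\,\mathbb E\mathcal E,$$
*and, with no restriction on the decoder class,*
$$\mathrm{gen}\le12\Delta\sqrt{\frac{1+2\mathbb E\mathcal E}n}+4\Delta\sqrt{\frac{I_\phi}n}\le C\Delta\sqrt{\frac{1+\mathcal J^{\rm bag}}n}.$$

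Both theorems are proved in Appendix D. For a fixed, informative, bounded Gaussian encoder, discarding the order reduces the balanced latent term from $\Theta(n)$ to $O(1)$. The generalization bound improves from a constant to $O(n^{-1/2})$.

## 6. Discussion and Related Work

Leave-one-out conditional mutual information is due to Rammal et al. (2022) and Haghifam et al. (2022). Lu et al. (2026) study bounds with several held-out samples. Our concern is the size of the latent term introduced by Futami & Fujisawa (2025; 2026).

The closest work to Theorem 2 concerns shuffled samples. Tang & Polyanskiy (2023) treat finite alphabets. Han & Niles-Weed (2024) bound the $\chi^2$ divergence using the same matrix $A$, and our Lemma 1 starts from their permanent identity and complex Gaussian argument. Liang & Han (2025) sharpen the worst-case estimates and note that their general lower bound does not cover finite $n$. Bai & Hsing (2005) and Jiao et al. (2025) study detection from unpaired samples. Su et al. (2025) bound leakage about a single shuffled message.

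Several other tools are classical. Lemma 2 adapts successive linear estimation (Varanasi & Guess, 1997). Theorem 1 uses Hellinger lower bounds on information (Haussler & Opper, 1997) and bounded size-bias coupling (Arratia & Baxendale, 2015). The variance calculation in Theorem 4 parallels that for smoothed empirical measures (Goldfeld et al., 2020).

## 7. Conclusion and Limitations

With ordered codes, the latent term is large even when nothing is overfitted. With unordered codes, it is described by an explicit Markov chain and still supports a decoder-independent bound.

The constants are not optimized. When $n\eta<k$, the two sides of Theorem 1 may differ by a factor of order $\hat I/\eta$. Theorem 4 covers only balanced splits, and its generalization bound uses the squared loss. We do not bound the parameter term $I_\phi$.

## A. Proof of Theorem 1

If $\eta=0$, all $q_i$ coincide and the claims are trivial. Assume $\eta>0$. For a split $u$, let the permutation $\pi_u$ enumerate $u$ increasingly and then its complement increasingly. The lists have density $p_u=\bigotimes_jq_{\pi_u(j)}$.

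### A.1. Lower Bounds

For any law of $U$, let $F$ be the expected KL divergence of its posterior, given the lists, from the uniform law. For uniform $U$ this is the mutual information. Apply DV to $u\mapsto\frac12\log p_u$, and then Jensen's inequality over the codes:
$$F\ge-\mathbb E\log\Psi(U),\qquad \Psi(u)=\binom nk^{-1}\sum_{u'}\int\sqrt{p_up_{u'}}.\tag{1}$$

**Random order.** Relabel the samples by a uniform permutation $\tau$. Let $D=D(u,u')$ count the $j$ with $\pi_u(j)\ne\pi_{u'}(j)$. The integral in (1) is at most $e^{-W}$, where
$$W=\sum_jh_{\tau\pi_u(j),\,\tau\pi_{u'}(j)}.$$
Two transpositions turn $\tau$ into a uniform permutation conditioned on prescribed values at two positions. They change at most four positions and hence at most eight terms of $W$. Conditioning in this way on each of the $D$ pairs gives
$$\mathbb E[We^{-tW}]\ge\eta De^{-8t}\,\mathbb Ee^{-tW}\qquad(t\ge0).$$
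Integrating the logarithmic derivative over $[0,1]$ yields $\mathbb Ee^{-W}\le e^{-\eta D/9}$. So, for independent uniform $\tau,u,u'$,
$$\mathbb E\Psi(u)\le e^{-f(\eta/9)},\qquad f(a):=-\log\mathbb Ee^{-aD(u,u')}.\tag{2}$$

**Counting alignments.** Write $u=\{u_1<\dots<u_k\}$ and likewise $u'$, with $u'_0=0$ and $u'_{k+1}=n+1$. Define
$$g_\ell=\begin{cases}u'_\ell-\max(u_\ell,u'_{\ell-1})&\text{if }u'_\ell>u_\ell,\\ u'_\ell-\min(u_\ell,u'_{\ell+1})&\text{if }u'_\ell<u_\ell,\\0&\text{otherwise.}\end{cases}$$
For fixed $u$, the vector $g\in\mathbb Z^k$ determines $u'$. Indeed, $g_\ell$ has the sign of $u'_\ell-u_\ell$. A run of positive entries is decoded from the left, since the maximum equals $u_\ell$ at its first entry. Negative runs are decoded from the right.

Next, $\sum_\ell|g_\ell|\le D$. To see this, let $o(i)=|u\cap[i]|-|u'\cap[i]|$. Sample $i$ keeps its position in the lists only if $o(i-1)=o(i)=0$.

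- If $g_\ell>0$, the $g_\ell$ integers $i\in(\max(u_\ell,u'_{\ell-1}),u'_\ell]$ have $o(i-1)\ge1$, and so $o(i)\ge0$.
- If $g_\ell<0$, the $|g_\ell|$ integers $i\in[u'_\ell,\min(u_\ell,u'_{\ell+1}))$ have $o(i)\le-1$.

These intervals are pairwise disjoint and consist of displaced samples, which proves the claim. Therefore
$$\sum_{u'}e^{-aD}\le\Big(\sum_{g\in\mathbb Z}e^{-a|g|}\Big)^k\le(1+2/a)^k.$$
Since $\binom nk\ge(n/k)^k$, we obtain $f(a)\ge-k\log\big(\frac kn+\frac{2k}{na}\big)$.

Put $x=n\eta/k$. As $f\ge0$ and $\eta\le1$,
$$f(\eta/9)\ge k\max\{0,\log(x/19)\}\ge k\log(1+x)-3k.\tag{3}$$
Also, $f$ is concave, $f(0)=0$, and $f(8k/n)\ge k\log(4/3)$. Hence $f(\eta/9)\ge kx\log(4/3)/72$ for $x\le72$. Using (3) for $x>72$, we get
$$f(\eta/9)\ge\frac k{300}\log(1+x)\quad\text{for all }x.\tag{4}$$
Equations (1)–(4) and Jensen's inequality give both lower bounds.

### A.2. Upper Bounds

The reference law $\bar q^{\otimes n}$ gives $I_k^{\rm list}\le n\hat I$.

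For the other bound, choose a power of two $m\in[1/\eta,2/\eta)$. Cut $[n]$ into $b=\lceil n/m\rceil$ consecutive blocks of length at most $m$. The vector of test counts in these blocks has entropy at most
$$\log\binom{k+b-1}k\le k\log(1+n\eta/k)+k.$$
Now halve the blocks repeatedly and apply the chain rule. Condition on $\tau$ and on the counts in blocks of length at most $t$. The lists can then be cut into pieces corresponding to the blocks, and the pairs (split within the block, piece) are independent.

Consider a block with $r\ge1$ test samples. Let $w_v$ be the probability that its left half contains $v$ of them, which does not depend on $\tau$. Let $P_v$ be the resulting law of its piece, and put $\bar P=\sum_vw_vP_v$. We use the standard inequality (Birgé & Massart, 1998)
$$\mathrm{KL}(P\|Q)\le2\Big(2+\log\Big\|\frac{dP}{dQ}\Big\|_\infty\Big)h(P,Q),\qquad h(P,Q)=1-\int\sqrt{dP\,dQ}.$$
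Since $h$ is jointly convex and subadditive over products, $\mathbb E_\tau h(P_v,\bar P)\le t\eta$. Also $dP_v/d\bar P\le1/w_v$. The block thus contributes on average at most
$$2t\eta\sum_vw_v\big(2+\log(1/w_v)\big)\le2t\eta\big(2+\log(r+1)\big)\le6t\eta r.$$
Summing over blocks and over $t=m,m/2,\dots,2$ gives at most $12m\eta k\le24k$. ∎

## B. Proof of Theorem 2

### B.1. Pivots and Excursions

Let $w(z)=(q_i(z)/(n\bar q(z)))_{i}$. Then $A=\int ww^\top n\bar q$, so $L=I-A$ satisfies $0\preceq L\preceq I$ and $L\mathbf 1=0$.

Fix any order of the samples. For $i<n$, put
$$a_i=e_i-\frac{\mathbf 1_{\{i,\dots,n\}}}{n-i+1},\qquad \mathcal V_i=a_i+\mathrm{span}(a_j:j<i).$$
The $a_i$ form an orthogonal basis of $\mathbf 1^\perp$, with $|a_i|^2=1-\frac1{n-i+1}\ge\frac12$. Define $p_i=\min_{v\in\mathcal V_i}v^\top Lv$ and
$$\gamma_i=|a_i|^2-p_i=\max_{v\in\mathcal V_i}\big(v^\top Av-|v-a_i|^2\big),\qquad G=\sum_{i<n}\gamma_i.\tag{5}$$
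Taking $v=a_i$ shows that $\gamma_i\ge0$ and
$$\operatorname{tr}A=1+\sum_{i<n}\frac{a_i^\top Aa_i}{|a_i|^2}\le1+2G.\tag{6}$$

Modulo constants, $\mathcal V_i$ consists of the vectors with $v(i)=1$ and $v(j)=0$ for $j>i$. So $p_i$ is the $i$th Cholesky pivot of $L$. By Dirichlet's principle, $1-p_i$ is the probability that the chain started at $i$ returns before visiting any $j>i$.

In a random order, $i$ comes last among the $R_i$ states of its excursion with probability $1/R_i$. Hence **the average of $G$ over all orders is $\mathcal E$**. Inequality (6) and Lemmas 1 and 2 hold for every order, so they also hold with $\mathcal E$ in place of $G$.

### B.2. Upper Bound

For $|S|=s$, let $P_S$ be the density of $(Z_i)_{i\in S}$ in uniformly random order. Put $\chi_S=\int P_S^2/\bar q^{\otimes s}$, so that $\mathrm{KL}(P_S\|\bar q^{\otimes s})\le\log\chi_S$.

**Lemma 1.** *For uniform $S$ of any size $s$, $\ \log\mathbb E\chi_S\le8G$.*

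*Proof.* Let $d_i=p_i/|a_i|^2$ and $N=\{i<n:d_i<1/32\}$. Set $N'=N\cup\{n\}$ if $N\neq\emptyset$, and $N'=\emptyset$ otherwise, so $|N'|\le2|N|$. Let $\Lambda=\mathrm{diag}(\mathbf 1_{N'})$ and $M=I+\Lambda$. Denote the eigenvalues of $M^{-1/2}AM^{-1/2}$ by $1\ge\lambda_1\ge\dots\ge\lambda_n\ge0$.

Expanding the square and using Wick's formula for a circular complex Gaussian $\zeta$ with covariance $A$,
$$\chi_S=\frac{n^s}{s!}\operatorname{perm}(A_{S,S})=\frac{n^s}{s!}\,\mathbb E\prod_{i\in S}|\zeta_i|^2.$$
Replacing each $|\zeta_i|^2$ by $|\zeta_i|^2/M_{ii}$ costs a factor of at most $2^{|N'|}$. The sum of the new variables is distributed as $\sum_j\lambda_jE_j$ with independent standard exponentials $E_j$. Maclaurin's inequality therefore gives
$$2^{-|N'|}\,\mathbb E\chi_S\le\frac{\mathbb E(\sum_j\lambda_jE_j)^s}{s!}=\sum_{r_1+\dots+r_n=s}\prod_j\lambda_j^{r_j}\le\prod_{j\ge2}\frac1{1-\lambda_j}.$$

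Let $O$ have columns $a_i/|a_i|$. Compress $I-M^{-1/2}AM^{-1/2}$ to the range of $M^{1/2}O$. Eigenvalue interlacing yields
$$\prod_{j\ge2}(1-\lambda_j)\ge\frac{\det O^\top(L+\Lambda)O}{\det O^\top MO}\ge2^{-|N'|}\prod_{i<n}\frac{\min_{v\in\mathcal V_i}v^\top(L+\Lambda)v}{|a_i|^2}.$$
Each factor is at least $d_i$. For $i\in N$ it is at least $1/2$, because $v(i)-v(n)=1$ on $\mathcal V_i$ and both $i$ and $n$ belong to $N'$. Consequently,
$$\log\mathbb E\chi_S\le5|N|\log2+\sum_{i\notin N}\log\frac1{d_i}\le4\sum_{i<n}(1-d_i)\le8G.\qquad∎$$

### B.3. Lower Bound

**Lemma 2.** *Let $n=2k$ and let $U$ have any law on $k$-subsets. Let $F$ be the expected KL divergence of its posterior, given the bags, from the uniform law. Then $F\ge G/80000$. If $U$ is uniform, then $F\ge G/2$.*

*Proof.* Assume $G>0$, and write $\|\cdot\|$ for the $L^2$ norm of a random vector. Encode $U$ by a balanced vector $u\in\{\pm1\}^n$ and put $\xi_i=\langle a_i,u\rangle$. This is $u_i$ minus its conditional mean given $u_{<i}$ under the uniform law. The chain rule and Pinsker's inequality give
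$$\sum_{i<n}\mathbb E\big(\mathbb E[\xi_i\mid\text{bags},u_{<i}]\big)^2\le2F=:\varepsilon^2.\tag{7}$$

Let $v_i\in\mathcal V_i$ attain $p_i$, and define
$$t_i=\langle a_i-v_i,u\rangle+\sum_ju_j\langle v_i,w(Z_j)\rangle.$$
The first term depends only on $u_{<i}$ and the second only on the bags. By (7) and Cauchy–Schwarz,
$$\mathbb E\langle\xi,t\rangle\le\varepsilon\|t\|.\tag{8}$$
With $b_i=a_i-Lv_i\in\mathbf 1^\perp$, independence of the codes gives
$$\mathbb E[t_i\mid u]=\langle b_i,u\rangle,\qquad\operatorname{Var}(t_i\mid u)=v_i^\top(A-A^2)v_i=p_i-|Lv_i|^2.$$
Optimality of $v_i$ means that $Lv_i\perp a_j$ for $j<i$, so $\langle Lv_i,a_i\rangle=p_i$. Hence
$$\langle b_i,a_j\rangle=0\ \ (j<i),\qquad\langle b_i,a_i\rangle=\gamma_i,\qquad|b_i|^2+\operatorname{Var}(t_i\mid u)=\gamma_i.\tag{9}$$

**Uniform law.** Here $\mathbb Euu^\top$ is $\frac n{n-1}$ times the projection onto $\mathbf 1^\perp$. By (9), $\mathbb E\langle\xi,t\rangle=\frac n{n-1}G\ge\|t\|^2$. Then (8) gives $2F\ge G$.

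**General law.** Let $\delta_i=\mathbb E[\xi_i\mid u_{<i}]$, so $\|\delta\|\le\varepsilon$. The $\xi_i-\delta_i$ are martingale differences of variance at most one. Thus, for every matrix $T$,
$$\|T\xi\|\le\|T\|_{\rm F}+\varepsilon\|T\|_{\rm op}.\tag{10}$$
We have $u=\sum_j\xi_ja_j/|a_j|^2$, and this linear map has norm at most $\sqrt2$. So $\mathbb E[t\mid u]=\beta\xi$, where $\beta_{ij}=\langle b_i,a_j\rangle/|a_j|^2$.

By (9), $\beta$ is upper triangular, $\gamma_i\le\beta_{ii}\le1$, and $\|\beta\|_{\rm F}^2\le2G$. Both $(a_i)$ and $(L^{1/2}v_i)$ are orthogonal families of vectors of length at most one, so $\|\beta\|_{\rm op}\le2\sqrt2<3$. Equations (9) and (10) give
$$\|t\|\le3\sqrt G+3\varepsilon.$$
Let $\beta'$ be the strictly upper triangular part of $\beta$. Since $(\beta'^\top\xi)_j$ depends only on $u_{<j}$,
$$\mathbb E\langle\xi,t\rangle=\sum_i\beta_{ii}\mathbb E\xi_i^2+\mathbb E\langle\delta,\beta'^\top\xi\rangle\ge\sum_i\gamma_i\mathbb E\xi_i^2-\varepsilon\big(\sqrt{2G}+4\varepsilon\big).$$

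Finally, $u_i-\xi_i=-\sum_{j<i}\xi_j/(n-j)$. The map $\xi\mapsto(\sqrt{\gamma_i}(u_i-\xi_i))_{i<n}$ has squared Frobenius norm at most $(\pi^2/6-1)G$ and operator norm at most $3$. As $u_i^2=1$, the triangle inequality and (10) give
$$\Big(\sum_i\gamma_i\mathbb E\xi_i^2\Big)^{1/2}\ge0.19\sqrt G-3\varepsilon.$$
If $\varepsilon\le\sqrt G/200$, the left side of (8) exceeds $0.02G$ and the right side is below $0.02G$. This is impossible, so $F\ge G/80000$. ∎

### B.4. General Split Sizes

We use an inequality of Barthe et al. (2011), which extends Carlen et al. (2006). If $\pi$ is a uniform permutation and $T_1,\dots,T_b\subset[n]$ are disjoint, then
$$\mathbb E\prod_af_a(\pi(T_a))\le\prod_a\big(\mathbb Ef_a(\pi(T_a))^2\big)^{1/2}\qquad(f_a\ge0).$$
Take the $f_a$ to be square roots of marginal densities and apply DV. For a random permutation $\pi$ with any law, this gives
$$\sum_a\mathrm{KL}\big(\mathrm{law}(\pi(T_a))\,\|\,\mathrm{unif}\big)\le2\,\mathrm{KL}\big(\mathrm{law}(\pi)\,\|\,\mathrm{unif}\big).\tag{11}$$

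Let $K_s=\mathbb E_{|S|=s}\mathrm{KL}(P_S\|\bar q^{\otimes s})$, with $K_0=0$.

**Lemma 3.** *With $r=n\bmod k$, we have $K_k/3\le I_k^{\rm bag}\le2K_k+K_r$.*

*Proof.* Let $\Pi$ be a uniform permutation, $Y_j=Z_{\Pi(j)}$, and $U=\Pi([k])$. Then $I_k^{\rm bag}=I(U;Y)$.

For the upper bound, partition the positions into $b=\lfloor n/k\rfloor\ge2$ blocks of size $k$ and a remainder of size $r$. Let $\mathcal P$ be the tuple of their images under $\Pi$. Apply (11) to a permutation obtained by drawing $\mathcal P$ from its posterior given $Y$ and ordering each block uniformly. Averaging over $Y$ gives
$$b\,I_k^{\rm bag}\le2I(\mathcal P;Y)\le2(bK_k+K_r).$$

For the lower bound, put $J=I(U;Y_{\le k})\le I_k^{\rm bag}$. By exchangeability and data processing,
$$K_k=J+\sum_{j\le k}I(Y_j;Y_{<j})\le J+k\,I(\Pi(k+1);Y_{\le k}).$$
Let $m_i=\Pr(i\in U\mid Y_{\le k})$. The posterior of $\Pi(k+1)$ assigns mass $(1-m_i)/(n-k)$ to $i$. Since $\sum_im_i\log(nm_i/k)\ge0$,
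$$(n-k)\,I(\Pi(k+1);Y_{\le k})\le\mathbb E\sum_i\mathrm{KL}\big(\mathrm{Bern}(m_i)\|\mathrm{Bern}(k/n)\big)\le2J.$$
For the last step, draw $U$ from its posterior, choose $\pi$ uniformly with $\pi([k])=U$, and apply (11) to $\pi^{-1}$ with singleton blocks. As $k\le n-k$, we conclude that $K_k\le3J$. ∎

**Completion of the proof.** For $k=1$, the test code alone carries information $K_1=\hat I$, and Lemma 3 gives the upper bound $2\hat I$. For $n=2k$, Lemmas 1–3 give
$$\mathcal E/2\le I_k^{\rm bag}\le2K_k\le16\,\mathcal E.\tag{12}$$
In general, choose $S$ uniformly inside $V$ and change the reference law from $\bar q$ to $\bar q_V$. For $s\le k$,
$$K_s=\mathbb E_V\big[K_s(V)+s\,\mathrm{KL}(\bar q_V\|\bar q)\big],$$
where $K_s(V)$ is computed from $V$ alone. Lemma 1 gives $K_s(V)\le8\mathcal E(V)$, and (12) gives $K_k(V)\ge\mathcal E(V)/4$. Thus
$$K_k\ge\Phi_k/4,\qquad\max_{s\le k}K_s\le8\Phi_k.\tag{13}$$
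Lemma 3 now proves the theorem. ∎

## C. Proofs of the Examples and Corollaries

**Clustered codes.** The chain resamples uniformly within a class. If $r$ members of the class of $i$ have index at least $i$, then $1-p_i=1/r$. Summing gives the formula.

**Bounded encoders.** We have $\operatorname{tr}A\le\int\max_iq_i\le B$. For $v\perp\mathbf 1$, Cauchy–Schwarz gives
$$v^\top Av=\int\frac{\big(\sum_iv(i)(q_i-\min_jq_j)\big)^2}{n\bar q}\le(1-\omega)|v|^2.$$
Hence $G\le-\sum_i\log d_i=-\log\det O^\top LO\le B/\omega$. Bounding KL by $\chi^2$ also gives $k\,\mathbb E\,\mathrm{KL}(\bar q_V\|\bar q)\le(\operatorname{tr}A-1)/2$. So $\Phi_k\le2B/\omega$.

**Corollary 1.** Lemma 3 and (13) give $I_s^{\rm bag}\le24\Phi_k$. Convexity of KL gives $K_{a+b}\le K_a+K_b$, and hence $I_k^{\rm bag}\le24\lceil k/s\rceil\Phi_s$. Apply Theorem 2 to both inequalities.

**Corollary 2.** For $v\perp\mathbf 1$,
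$$v^\top Av=\lim_{t\to0}\frac2{nt^2}\mathrm{KL}\Big(\bar q+t\sum_iv(i)q_i\,\Big\|\,\bar q\Big).$$
Layer $j$ therefore multiplies this form by at most $\alpha_j$. By (5), it multiplies each $\gamma_i$ by at most $\alpha_j$, on every subsample. The same holds for $\mathrm{KL}(\bar q_V\|\bar q)$ and thus for $\Phi_k$. Apply Theorem 2 at layers $1$ and $l$. ∎

## D. Proofs for Learned Encoders

In either arrangement, $\mathcal J$ is the expected KL divergence of the law of $U$ given $(\phi,X^n,Z^n)$ from the uniform law.

### D.1. Proof of Theorem 3

Write $X_i=\tilde X_{\tau(i)}$, with $\tilde X^n$ i.i.d. and $\tau$ an independent uniform permutation. By order invariance, the law of $\phi$ given $(\tilde X^n,\tau,U)$ depends only on $\tilde X^n$ and the set $\tau(U)$. This set is independent of $\tau$, so $\tau$ is independent of $(\tilde X^n,\phi)$. The law of $(\tau,U)$ given $(\tilde X^n,\phi)$ thus has expected KL divergence $I_\phi$ from uniform.

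DV and (2) give $\mathbb E\log\Psi(U)\le I_\phi-\mathbb Ef(\eta/9)$. Applying (1) conditionally on $(\phi,X^n)$, we obtain
$$2\mathcal J^{\rm list}\ge\mathcal J^{\rm list}+I_\phi\ge\mathbb Ef(\eta/9).$$
The first inequality of the theorem follows from (4).

For the second, draw training indices $i,j$ independently and uniformly, and reconstruct $X_i$ from a code drawn from $q_j$. The average loss is at least the empirical variance. It exceeds the training loss by at most
$$\Delta\,\mathbb E_{i,j}\mathrm{TV}(q_i,q_j)\le\Delta\sqrt{2\mathbb E_{i,j}h_{ij}}\le\Delta\sqrt{8\eta},$$
because there are at least $n/2$ training samples. Hence $\rho^2\le8\eta$. ∎

### D.2. Proof of Theorem 4

Condition on $(\phi,X^n)$. Let $\nu$ be the conditional law of $U$ and $\kappa=\mathrm{KL}(\nu\|\mathrm{unif})$, so $\mathbb E\kappa=I_\phi$.

Lemma 2 and $\mathcal J^{\rm bag}\ge I_\phi$ give the lower bound on $\mathcal J^{\rm bag}$. The upper bound follows from DV and Lemma 1:
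$$I_\nu(U;\text{bags})\le\mathbb E_\nu[\log\chi_U+\log\chi_{U^c}]\le2\kappa+16\,\mathcal E.$$

For the generalization bound, let $u$ be the sign vector of $U$. For every decoder, the absolute difference between test and training loss is at most
$$\Omega(u)=\frac2n\int\sup_{y\in\mathcal X}\Big|\sum_iu_iq_i(z)|X_i-y|^2\Big|\,dz.$$
Place the origin in $\mathcal X$ and expand $|X_i-y|^2$. Under the uniform law $\mathbb Euu^\top\preceq2I$, so the expected supremum is at most $4\Delta(2\sum_iq_i(z)^2)^{1/2}$. By Cauchy–Schwarz, $\int(\sum_iq_i^2)^{1/2}\le\sqrt{n\operatorname{tr}A}$. Together with (6), this gives
$$\mathbb E_{\rm unif}\Omega\le12\Delta\sqrt{(1+2\mathcal E)/n}.$$

Exchanging a test and a training index changes $\Omega$ by at most $8\Delta/n$. Reveal the $n/2$ test indices in random order. The completions corresponding to two values of the next index can be coupled to differ by at most one exchange. Hoeffding's lemma applied to the Doob martingale gives
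$$\log\mathbb E_{\rm unif}\exp\big(t(\Omega-\mathbb E_{\rm unif}\Omega)\big)\le4t^2\Delta^2/n.$$
By DV and optimization over $t>0$, we have $\mathbb E_\nu\Omega\le\mathbb E_{\rm unif}\Omega+4\Delta\sqrt{\kappa/n}$. Averaging over $(\phi,X^n)$ and using Jensen's inequality proves the first bound on $\mathrm{gen}$. The lower bound on $\mathcal J^{\rm bag}$ gives the second. ∎
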